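# A short proof that the eigenvalue bound for the min-cut problem is a semidefinite bound

Claude

*Autonomous unpublished manuscript*

**Abstract** The min-cut problem asks for a partition of an $n$-vertex graph into three blocks of given positive sizes with as few edges as possible between the first two. Rendl and Sotirov, simplifying work of Povh and Rendl, proved that the Laplacian eigenvalue bound for this problem is the value of a semidefinite program of order $2n$. We derive this theorem from a difference of two squares and Rayleigh's inequality, without duality or the Hoffman-Wielandt theorem. The same computation gives the closed form of the bound, an optimal solution, and the version of order $3n$. We also prove directly, with Gram vectors, that the strengthened relaxations of orders $2n+1$ and $3n+1$ are equivalent.

**Keywords** minimum cut · vertex separator · semidefinite programming · Laplacian eigenvalues

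## 1 Introduction

A set $S_3$ of vertices separates a graph if the remaining vertices fall into two nonempty sets $S_1,S_2$ with no edge between them. To rule out a separation with prescribed sizes, one looks for a positive lower bound on the number of such edges.

Throughout, $G$ is a graph on $\{1,\dots,n\}$, connected or not, with adjacency matrix $A$ and Laplacian $L=\mathrm{Diag}(Ae)-A$. The vector $m=(m_1,m_2,m_3)^{\mathrm T}$ consists of positive integers with sum $n$. The *min-cut problem* is

$$\text{(MC)}\qquad \min\{x_1^{\mathrm T}Ax_2:\ X=(x_1,x_2,x_3)\in\{0,1\}^{n\times3},\ Xe=e,\ X^{\mathrm T}e=m\}.$$

The vectors $x_1$ and $x_2$ have disjoint supports, so the objective also equals $-x_1^{\mathrm T}Lx_2$.

Rendl and Sotirov [9] showed that the third block can be left out of the standard semidefinite programming (SDP) relaxations of (MC). Our main aim is a simpler proof of their Theorem 5, which identifies the value of an SDP of order $2n$ with the eigenvalue bound of Helmberg et al. [6]. Once the two blocks are centered and normalized, the objective is a quadratic form in their difference minus a quadratic form in their sum. The constraints fix the lengths of the difference and the sum, and the two terms can be optimized separately.

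Section 2 recalls the relaxations, states the theorem and describes the earlier proofs. Our proof is in section 3. In section 4 we treat the other reduction results of [9], Theorems 12 and 13. Section 5 concludes, and one verification is deferred to section 6.

**Example 1** Let $G$ consist of the triangles $\{1,2,5\}$ and $\{3,4,5\}$, and let $m=(2,2,1)^{\mathrm T}$. Vertex 5 separates $\{1,2\}$ from $\{3,4\}$, so (MC) has value 0. We return to this graph in section 3.

**Notation.** We write $e$ for the all-ones vector, $J=ee^{\mathrm T}$, and $\Pi=I-\frac1nJ$ for the orthogonal projection onto $e^\perp$. For matrices of equal size, $\langle F,H\rangle=\mathrm{tr}(FH^{\mathrm T})$ and $\|F\|^2=\langle F,F\rangle$. The relation $Y\succeq0$ means that $Y$ is symmetric positive semidefinite, while $Y\ge0$ is meant entrywise. The $n\times n$ blocks of $Y$ are denoted by $Y_{ij}$.

The eigenvalues of $L$ are $0=\lambda_1\le\lambda_2\le\dots\le\lambda_n$, with orthonormal eigenvectors $v_1=e/\sqrt n,\ v_2,\dots,v_n$. Since $n\ge3$, the vectors $e,v_2,v_n$ are pairwise orthogonal.

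## 2 Overview of the relaxations and earlier proofs

### 2.1 The orthogonal relaxation

Helmberg et al. [6] replace integrality in (MC) by orthogonality of the columns:

$$\mathrm{OPT}_{\mathrm{HW}}:=\min\{-x_1^{\mathrm T}Lx_2:\ X^{\mathrm T}X=\mathrm{Diag}(m),\ Xe=e,\ X^{\mathrm T}e=m\}.\tag{1}$$

They remove the linear constraints by a projection and apply the Hoffman-Wielandt theorem. The resulting value is

$$\beta:=\frac{m_1m_2(\lambda_n+\lambda_2)-\sqrt{m_1m_2(n-m_1)(n-m_2)}\,(\lambda_n-\lambda_2)}{2n}.\tag{2}$$

The lower bound $\beta$ for (MC) is also a case of Chung's Laplacian version of the expander mixing lemma [4]; see [1, Theorem 8]. For sets with no edges between them, it appears in Haemers [5, Lemma 6.1].

### 2.2 The semidefinite relaxations

For $k\in\{2,3\}$, replacing $x_ix_j^{\mathrm T}$ by a matrix variable $Y_{ij}$ gives an SDP of order $kn$:

$$(P_k)\qquad\begin{aligned}\min\ &-\mathrm{tr}(LY_{12})\\ \text{s.t. }&\mathrm{tr}\,Y_{ij}=\delta_{ij}m_i,\quad \mathrm{tr}(JY_{ij})=m_im_j\qquad(1\le i,j\le k),\\ &Y=(Y_{ij})_{i,j=1}^k\succeq0.\end{aligned}$$

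Since $L$ and $J$ are symmetric, $(P_2)$ and $(P_3)$ are the programs in Theorems 5 and 4 of [9], respectively.

**Theorem 1** ([6, 8, 9]) *For every graph $G$ on $n$ vertices and all positive integers $m_1,m_2,m_3$ with sum $n$, the problems* (1), $(P_2)$ *and* $(P_3)$ *attain their minima, and all three minima equal $\beta$.*

Povh and Rendl [8] obtained the statement for $(P_3)$, and implicitly for $(P_2)$, building on a duality theorem of Anstreicher and Wolkowicz [2]. The simplest earlier proof that we know is in [9, section 10]. It takes the solution of (1) from [6] and constructs a matching solution of the dual of $(P_2)$. For this, the dual constraint is split into $n$ conditions of order two by means of Kronecker products. Six multipliers are then chosen in terms of a parameter, which is finally adjusted to give the value $\beta$.

Our proof uses none of these results, and its ingredients are classical. Centering is the usual first step in proofs of the mixing lemma. Sums and differences of extreme eigenvectors are familiar from Wielandt's inequality [7, section 7.4]. Rayleigh's inequality for vector-valued entries is used, for instance, by Bilu [3, Lemma 4]. What we add is the observation that these steps solve all three problems in Theorem 1 at once.

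## 3 The new proof

Set

$$\sigma_i:=\sqrt{m_i-\frac{m_i^2}{n}}\quad(i=1,2),\qquad \rho:=\frac{m_1m_2}{n\sigma_1\sigma_2}=\sqrt{\frac{m_1m_2}{(m_1+m_3)(m_2+m_3)}}.$$

Then $\sigma_i>0$ and $0<\rho<1$, and (2) becomes

$$\beta=\sigma_1\sigma_2\Big(\lambda_2\,\frac{1+\rho}{2}-\lambda_n\,\frac{1-\rho}{2}\Big).$$

*Proof of Theorem 1.* A feasible point of (1) gives a feasible point $Y_{ij}=x_ix_j^{\mathrm T}$ of $(P_3)$, and a feasible point of $(P_3)$ restricts to one of $(P_2)$. Neither step changes the objective value. It therefore suffices to show that $\beta$ is a lower bound for $(P_2)$ and is attained in (1).

*Lower bound.* Let $Y$ be feasible for $(P_2)$. Since $Y\succeq0$, we can write $Y_{ij}=F_iF_j^{\mathrm T}$. Put

$$U_i:=\Pi F_i/\sigma_i,\qquad U_\pm:=\tfrac12(U_1\pm U_2).$$

The constraints give $\sigma_i\sigma_j\langle U_i,U_j\rangle=\mathrm{tr}(\Pi Y_{ij})=\delta_{ij}m_i-m_im_j/n$. Thus $\|U_1\|=\|U_2\|=1$ and $\langle U_1,U_2\rangle=-\rho$, so that $\|U_\pm\|^2=(1\mp\rho)/2$. Using $L=\Pi L\Pi$, we get

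$$\begin{aligned}-\mathrm{tr}(LY_{12})&=-\sigma_1\sigma_2\langle U_1,LU_2\rangle\\ &=\sigma_1\sigma_2\big(\langle U_-,LU_-\rangle-\langle U_+,LU_+\rangle\big)\\ &\ge\sigma_1\sigma_2\big(\lambda_2\|U_-\|^2-\lambda_n\|U_+\|^2\big)=\beta.\end{aligned}\tag{3}$$

The inequality holds because each column $u$ of $U_\pm$ is orthogonal to $e$, and hence satisfies $\lambda_2\|u\|^2\le u^{\mathrm T}Lu\le\lambda_n\|u\|^2$.

*Attainment.* To have equality in (3), take $u_-:=\sqrt{(1+\rho)/2}\;v_2$ and $u_+:=\sqrt{(1-\rho)/2}\;v_n$, and undo the normalization:

$$x_1:=\frac{m_1}{n}e+\sigma_1(u_++u_-),\qquad x_2:=\frac{m_2}{n}e+\sigma_2(u_+-u_-),\qquad x_3:=e-x_1-x_2.\tag{4}$$

Then $Xe=e$ and $X^{\mathrm T}e=m$. As $e,u_+,u_-$ are pairwise orthogonal eigenvectors of $L$,

$$x_i^{\mathrm T}x_i=\frac{m_i^2}{n}+\sigma_i^2=m_i\quad(i=1,2),\qquad x_1^{\mathrm T}x_2=\frac{m_1m_2}{n}-\sigma_1\sigma_2\rho=0,\qquad -x_1^{\mathrm T}Lx_2=\beta.$$

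Finally, $x_i^{\mathrm T}x_3=m_i-m_i=0$ for $i=1,2$, and so $x_3^{\mathrm T}x_3=e^{\mathrm T}x_3=m_3$. Hence $X$ is feasible for (1) with value $\beta$. □

The proof applies unchanged to any symmetric matrix $L$ with $Le=0$, if $\lambda_2$ and $\lambda_n$ denote its smallest and largest eigenvalues on $e^\perp$. In particular, it allows arbitrary real edge weights.

**Example 2** In Example 1 we have $\sigma_1^2=\sigma_2^2=6/5$, $\rho=2/3$, $\lambda_2=1$ and $\lambda_5=5$, so $\beta=0$. With $v_2=\frac12(1,1,-1,-1,0)^{\mathrm T}$ and $v_5=\frac1{\sqrt{20}}(1,1,1,1,-4)^{\mathrm T}$, formula (4) returns the characteristic vectors of $\{1,2\}$, $\{3,4\}$ and $\{5\}$.

## 4 The relaxations of orders $2n+1$ and $3n+1$

In this section we factor the matrix variable of the stronger relaxations in the same way. The idea of eliminating the last block is from [9], and Sotirov [10] uses it for bisection. The linear relations (7) and (9) below are vector forms of nullspace relations found by Wolkowicz and Zhao [11]. The comparison in [9] is itself brief, but it is made after both models have been projected. Here we compare them directly and obtain the projected statements as a corollary.

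### 4.1 Equivalence of the relaxations

For $k\in\{2,3\}$ consider

$$(Q_k)\qquad\begin{aligned}\min\ &\langle A,Y_{12}\rangle\\ \text{s.t. }&\mathrm{tr}\,Y_{ii}=m_i,\quad\mathrm{tr}(JY_{ij})=m_im_j\qquad(1\le i,j\le k),\\ &\mathrm{diag}(Y_{ij})=0\qquad(i\ne j),\\ &Z=\begin{pmatrix}Y&y\\y^{\mathrm T}&1\end{pmatrix}\succeq0,\quad y=\mathrm{diag}(Y).\end{aligned}$$

Problem $(Q_2)$ is called $SDP_1$ in [9], and $(Q_3)$ is the Wolkowicz-Zhao relaxation in the form [9, (7)].

A matrix $Z\succeq0$ of order $kn+1$ with last diagonal entry 1 is the Gram matrix of vectors $g_{ip}$ ($1\le i\le k$, $1\le p\le n$) followed by a unit vector $z$.

**Lemma 2** *Such a matrix $Z$ is feasible for $(Q_k)$ if and only if, for all $p$ and all $i\neq j$ in $\{1,\dots,k\}$,*

$$\langle g_{ip},g_{jp}\rangle=0,\tag{5}$$

$$\|g_{ip}\|^2=\langle g_{ip},z\rangle,\tag{6}$$

$$\textstyle\sum_{q} g_{iq}=m_iz.\tag{7}$$

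*Proof* Conditions (5) and (6) restate the two constraints involving diag. Assume them, and put $s_i=\sum_qg_{iq}$. The trace constraints then read $\langle s_i,z\rangle=m_i$ and $\langle s_i,s_j\rangle=m_im_j$. These follow from (7). Conversely, they give $\|s_i-m_iz\|^2=m_i^2-2m_i^2+m_i^2=0$. □

Write $w_p:=z-g_{1p}-g_{2p}$. The linear inequalities (16)–(19) that are added to $(Q_2)$ in [9] take the form

$$\langle w_p,w_q\rangle\ge0,\qquad\langle w_p,g_{iq}\rangle\ge0,\qquad\langle w_p,z-g_{iq}\rangle\ge0\qquad(p\ne q,\ i=1,2).\tag{8}$$

**Theorem 3** ([9]) *Deleting the third block row and column is a bijection $\bar Z\mapsto Z$ from the feasible set of $(Q_3)$ onto that of $(Q_2)$, and it preserves the objective value. Moreover, $\bar Z\ge0$ if and only if $Z\ge0$ and* (8) *holds.*

*Proof* Deletion clearly preserves feasibility and the objective value. If $\bar Z$ is feasible for $(Q_3)$, then Lemma 2 gives

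$$\sum_p\|z-g_{1p}-g_{2p}-g_{3p}\|^2=\sum_p\Big(1-\sum_{i=1}^3\langle g_{ip},z\rangle\Big)=n-m_1-m_2-m_3=0.$$

Therefore

$$g_{3p}=z-g_{1p}-g_{2p}\quad\text{for all }p,\tag{9}$$

and $\bar Z$ is determined by $Z$.

Conversely, let $Z$ be feasible for $(Q_2)$ and define $g_{3p}$ by (9). For $i=1,2$ we have $\langle g_{ip},g_{3p}\rangle=\langle g_{ip},z\rangle-\|g_{ip}\|^2=0$, and hence $\|g_{3p}\|^2=\langle g_{3p},z\rangle$. Summing (9) over $p$ gives $\sum_pg_{3p}=m_3z$. By Lemma 2, the enlarged Gram matrix is feasible for $(Q_3)$.

The entries of $\bar Z$ outside $Z$ are $\langle w_p,w_q\rangle$, $\langle w_p,g_{iq}\rangle$ for $i=1,2$, and $\langle w_p,z\rangle=\|w_p\|^2$. Those with $p=q$ equal $\|w_p\|^2$ or 0. So $\bar Z\ge0$ is equivalent to $Z\ge0$ together with the first two families in (8). The third family follows from the first two, because $z-g_{1q}=g_{2q}+w_q$ and $z-g_{2q}=g_{1q}+w_q$. □

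### 4.2 The projected versions

Theorems 12 and 13 of [9] are phrased in terms of a matrix variable $R$ of order $2n-1$. Let

$$N=\begin{pmatrix}I_{n-1}\\-e^{\mathrm T}\end{pmatrix},\qquad W_3=\begin{pmatrix}N&0&\frac{m_1}ne\\0&N&\frac{m_2}ne\\-N&-N&\frac{m_3}ne\\0&0&1\end{pmatrix},$$

and let $W_2$ be $W_3$ without its third block row. For $k\in\{2,3\}$, put $Z=W_kRW_k^{\mathrm T}$ and partition it as in $(Q_k)$. The projected problem $(Q_k')$ minimizes $\langle A,Y_{12}\rangle$ subject to

$$R\succeq0,\qquad R_{2n-1,2n-1}=1,\qquad\mathrm{diag}(Y_{ij})=0\quad(i\ne j),$$

and, for $k=2$ only, $\mathrm{diag}(Y)=y$. In [9], $(Q_2')$ is $SDP_{1\mathrm{project}}$ and $(Q_3')$ is (36).

**Corollary 4** ([9]) *For $k=2,3$, the map $R\mapsto W_kRW_k^{\mathrm T}$ takes the feasible set of $(Q_k')$ onto that of $(Q_k)$. The problems $(Q_2')$ and $(Q_3')$ have the same feasible set and the same objective. This remains true when $W_3RW_3^{\mathrm T}\ge0$ is added to $(Q_3')$ and both $W_2RW_2^{\mathrm T}\ge0$ and* (8) *are added to $(Q_2')$.*

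This is Theorem 3 in other coordinates. The details are in section 6.

## 5 Conclusion

The equality of the eigenvalue bound and the SDP bounds in Theorem 1 comes down to the estimate (3). It works column by column, so it does not depend on the rank of $Y$, and it is already tight at rank one. This is why the passage from (1) to $(P_2)$ loses nothing. For the stronger relaxations, the third block can be dropped because its Gram vectors are determined by the others through (9).

## 6 Proof of Corollary 4

Write $R=HH^{\mathrm T}$, and call the rows of $W_3H$, in order, $g_{ip}$ and $z$. The rows of $W_2H$ are the same vectors without the $g_{3p}$, so the two objectives agree. By the form of $W_3$, these vectors satisfy (7) and (9). Every family satisfying (7) and (9) arises in this way: take as rows of $H$ the vectors $g_{ip}-\frac{m_i}nz$ for $i=1,2$ and $p<n$, followed by $z$. The condition $R_{2n-1,2n-1}=1$ says that $\|z\|=1$.

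The remaining constraints of $(Q_2')$ are (5) and (6) with $k=2$. The remaining constraints of $(Q_3')$ are (5) with $k=3$. These imply (6), by taking the inner product of $z=g_{1p}+g_{2p}+g_{3p}$ with $g_{ip}$. By Lemma 2, feasible points of $(Q_k')$ therefore map to feasible points of $(Q_k)$. The map is onto, since (9) holds automatically in $(Q_3)$ and can be used to define $g_{3p}$ in $(Q_2)$.

The proof of Theorem 3 shows that, under (9), conditions (5) and (6) hold for $k=2$ exactly when they hold for $k=3$. Hence $(Q_2')$ and $(Q_3')$ have the same feasible set. The last assertion is the nonnegativity statement of Theorem 3, applied to $\bar Z=W_3RW_3^{\mathrm T}$ and $Z=W_2RW_2^{\mathrm T}$. □

## References

1. Abiad, A., Zeijlemaker, S.: A unified framework for the Expander Mixing Lemma for irregular graphs and its applications. arXiv:2401.07125 (2024)
2. Anstreicher, K.M., Wolkowicz, H.: On Lagrangian relaxation of quadratic matrix constraints. SIAM J. Matrix Anal. Appl., 22(1), 41–55 (2000)
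3. Bilu, Y.: Tales of Hoffman. arXiv:math/0407107 (2004)
4. Chung, F.: Discrete isoperimetric inequalities. Surveys in Differential Geometry, 9, 53–82 (2004)
5. Haemers, W.H.: Interlacing eigenvalues and graphs. Linear Algebra Appl., 226–228, 593–616 (1995)
6. Helmberg, C., Mohar, B., Poljak, S., Rendl, F.: A spectral approach to bandwidth and separator problems in graphs. Linear and Multilinear Algebra, 39, 73–90 (1995)
7. Horn, R.A., Johnson, C.R.: Matrix Analysis, 2nd edition. Cambridge University Press (2013)
8. Povh, J., Rendl, F.: A copositive programming approach to graph partitioning. SIAM J. Optim., 18, 223–241 (2007)
9. Rendl, F., Sotirov, R.: The min-cut and vertex separator problem. Comput. Optim. Appl., 69, 159–187 (2018). Theorem, section and formula numbers follow the authors' manuscript.
10. Sotirov, R.: Graph bisection revisited. arXiv:1611.07382 (2016)
11. Wolkowicz, H., Zhao, Q.: Semidefinite programming relaxations for the graph partitioning problem. Discrete Appl. Math., 96/97, 461–479 (1999)
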